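# The Class Capacity of Kernel Dependence Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many classes a Kernel Dependence Network (KNet) can memorize. A KNet alternates orthonormal weights with exact Gaussian feature maps. Suppose its bandwidths satisfy $\sigma_l\le\sigma<1$, and fix a margin below $1-\sigma^2$. On orthonormal inputs with sufficiently large balanced classes, the largest number of classes that $L\ge2$ layers of unrestricted width can separate is
$$L^{-L/2}\prod_{l=2}^L\sigma_l^{-(l-1)},$$
up to a factor exponential in $L$. The upper bound holds for every training method. It extends to all bounded datasets with random labels as the sample size grows. The reason is that a layer can attach only one number to each sample, which later layers then magnify. With a common bandwidth $\sigma$, the least depth that separates $C$ equal classes of at least $C$ orthonormal samples each is
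$$\sqrt{\frac{2\log C}{\log(1/\sigma)}}+\frac{\log\log C}{4\log(1/\sigma)}+O(1).$$

## 1 Network Model

Let $X\in\mathbb R^{n\times d}$ have rows $x_1,\dots,x_n$, with labels $y_i\in\{1,\dots,C\}$ and one-hot label matrix $Y$. Write $\mathcal S$ for the pairs with equal labels and $\mathcal S^c$ for the other pairs. Set $H=I-\frac1n\mathbf 1\mathbf 1^T$ and $\Gamma=HYY^TH$.

We study the network of Wu, Masoomi, Gretton and Dy [1]. Layer $l$ has a width $q_l$, a bandwidth $\sigma_l$, and a weight $W_l$ with $q_l$ orthonormal columns. Its activation $\psi_l$ maps $\mathbb R^{q_l}$ into an infinite-dimensional Hilbert space and satisfies
$$\langle\psi_l(a),\psi_l(a')\rangle=e^{-|a-a'|^2/2\sigma_l^2}.$$
The representations and the output kernel are
$$r_i^0=x_i,\qquad r_i^l=\psi_l(W_l^Tr_i^{l-1}),\qquad K_{ij}=\langle r_i^L,r_j^L\rangle .$$
In [1], the layers are trained one at a time by an iterative spectral method (ISM) to increase the Hilbert–Schmidt Independence Criterion (HSIC) $\operatorname{Tr}(\Gamma K)$. Layers are added until the normalized value
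$$\mathcal H^*=\frac{\operatorname{Tr}(\Gamma K)}{\|\Gamma\|_F\,\|HKH\|_F}$$
exceeds $0.99$. Samples are then assigned to the nearest class center. The experiments in [1] include a dataset with random labels, which the network fits exactly.

How many classes can be memorized in this way? The question needs a margin. Gaussian features of distinct points are linearly independent, so two layers can always send each class to its own point, although these points may be extremely close together.

A *readout* is a family of scores $f_a(r)=\langle v_a,r\rangle+b_a$ with $|v_a|\le1$. The nearest-center rule is an example. The **$\gamma$-accuracy** of a network is the largest fraction of samples, over all readouts, for which
$$f_{y_i}(r_i^L)\ge f_a(r_i^L)+\gamma\quad\text{for all }a\ne y_i .$$
A network **$\gamma$-collapses** the data if $K_{ij}=1$ on $\mathcal S$ and $K_{ij}\le1-\gamma$ on $\mathcal S^c$. Such a network has $\gamma$-accuracy 1.

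The convergence theorems of Wu et al. [1, 2] leave this question open because they are free to choose the bandwidths. In [2], any depth $L>1$ then approaches the HSIC optimum. Liang and Tran-Bach [3] and Agarwal, Awasthi and Kale [4] bound the depth at which a compositional kernel becomes well conditioned. Their weights are random, so their results do not limit a trained network. The memorization bounds for ReLU networks of Vardi, Yehudai and Shamir [5] and Yang and Yang [6] count parameters, and give no depth requirement at unrestricted width.

Mohammadigohari and Sang [7] prove an $n^{-1/2}$ complexity bound for learned deep kernels in which every Gaussian acts on a scalar. A KNet applies its Gaussian to a vector of any width. We will see that this lets it memorize arbitrarily many samples at a fixed depth and margin, but only a limited number of large classes. To our knowledge, no earlier result bounds that number.

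## 2 Theoretical Origin of the Class Capacity

**Background and Notations.** Throughout, we fix $\sigma\in(0,1)$ and $\gamma\in(0,1-\sigma^2)$, and assume $0<\sigma_l\le\sigma$. Constants in $O(\cdot)$ depend only on $\sigma$ and $\gamma$. Let $\alpha$ be the largest fraction of samples in one class. Let $\lambda$ be the largest eigenvalue of the covariance $\frac1nX^THX$, so that $\lambda=1/n$ for orthonormal inputs. We regard the readout as a layer of width $q_{L+1}=C$.

For $1\le p\le L$, define
$$\mathrm{Cap}_p=p^{-p/2}\prod_{l=2}^L\sigma_l^{-\min(l-1,\,p)} .$$
The index $p$ counts the leading layers whose width is unrestricted. We also set
$$M_p=\Big(\frac{44}{(1-\sigma)\gamma}\Big)^p\mathrm{Cap}_p,\qquad E_p=\frac{32\lambda}{\gamma^2}\big(q_{p+1}+p^{3p/2}M_p\big)\prod_{l=1}^L\sigma_l^{-2}.$$
Our main result is below, with its proof in App. C.

**Theorem 1.**

I. *For every dataset, every KNet of depth $L$ and every $1\le p\le L$, the $\gamma$-accuracy is at most*
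$$\alpha M_p+E_p .$$

II. *Let $1\le p<L$, $d\ge2n$ and $XX^T\succeq\mu\sigma_1^2I$, where $0<\mu\le1$. There is $c_0=c_0(\sigma,\gamma,\mu)\in(0,1)$ with the following property. If*
$$C\le c_0^p\,\mathrm{Cap}_p,$$
*then every labeling is $\gamma$-collapsed by a KNet with the given bandwidths, with $q_l\le2n$ for $l\le p$ and $q_l\le C$ for $l>p$.*

The condition $d\ge2n$ can always be met by padding the inputs with zeros.

For orthonormal inputs and balanced classes, $\alpha=1/C$, and $E_L\to0$ as the classes grow. Take $p=L$ in Part I and $p=L-1$ in Part II, and note that $\mathrm{Cap}_{L-1}\ge\mathrm{Cap}_L$. The two parts then meet at
$$C=e^{\pm O(L)}\,L^{-L/2}\prod_{l=2}^L\sigma_l^{-(l-1)} .$$
Halving the bandwidth of layer $l$ multiplies this expression by $2^{l-1}$. At a fixed depth and a small common bandwidth, the capacity has order $\sigma_1^{-L(L-1)/2}$.

**On the Mechanism.** Why can unlimited width not do better? Think of a representation as a shared part plus a private part, where the private parts of different samples are nearly orthogonal. A contraction cannot align many orthogonal vectors without making them short. It can, however, choose each of their lengths separately. The Gaussian activation turns that length into a scalar factor on the shared part.

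This suggests defining the **skeleton** of a network by
$$u_0=\frac1n\sum_ix_i,\qquad u_l(t_1,\dots,t_l)=t_l\,\psi_l\big(W_l^Tu_{l-1}(t_1,\dots,t_{l-1})\big),\qquad t_k\in[0,1].$$
It has one parameter per layer, whatever the widths are. The next theorem, proved in App. B, shows that the representations follow it.

**Theorem 2.** *Consider any dataset and any KNet. Let $1\le p\le L$ and $0<\varepsilon\le1$, and put*
$$\Pi=\prod_{l=2}^p\sigma_l^{-(l-1)},\qquad N=(3p/\varepsilon)^p\,\Pi,\qquad\lambda_p=\lambda\prod_{l=1}^p\sigma_l^{-2}.$$

I. *There are codes $t^i\in[0,1]^p$, vectors $\xi_i$ and numbers $\eta_i\ge0$ such that*
$$|r_i^p-u_p(t^i)-\xi_i|\le\frac\varepsilon2+\eta_i,$$
$$\sup_{|v|=1}\frac1n\sum_i\langle v,\xi_i\rangle^2\le\lambda_p,\qquad\frac1n\sum_i\eta_i^2\le p^2N\lambda_p .$$

II. *The set $u_p([0,1]^p)$ can be covered by at most $\big(\frac{11}{(1-\sigma)\varepsilon\sqrt p}\big)^p\,\Pi$ balls of radius $\varepsilon/2$.*

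The vectors $\xi_i$ may be long. When $\lambda_p$ is small, however, a readout of low rank sees almost nothing of them, so the label must be carried by the code.

The coordinate $t_l$ is magnified by at most $\prod_{k>l}\sigma_k^{-1}$, and multiplying these factors over $l$ gives $\Pi$. Recording a new coordinate also shrinks all earlier ones by the factor $t_l$. This interference, together with the volume of a $p$-dimensional ball, produces the factor $p^{-p/2}$.

The split into shared and private parts is suggested by the Dovbysh–Sudakov representation of exchangeable Gram arrays [8], although we do not use that theorem. A count that is quadratic in depth also appears, for parameters of networks of bounded width, in the VC bounds of Bartlett et al. [9].

## 3 Consequences for Depth and Width

**Depth.** How many layers do $C$ classes need? Let $\beta=\log(1/\sigma)$, and consider three goals:

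- (a) $\gamma$-accuracy at least $1/2$;
- (b) $\gamma$-collapse;
- (c) $\mathcal H^*\ge0.99$ together with $\operatorname{Tr}(\Gamma K)\ge\gamma\operatorname{Tr}(\Gamma YY^T)$.

Goal (c) is the stopping rule of [1], with the added requirement that the unnormalized objective is not negligible. The following theorem is proved in App. D.

**Theorem 3.** *Let the inputs be orthonormal, with $d\ge2n$ and $C$ classes of $m$ samples each. Let every bandwidth equal $\sigma$, and let $L^*$ be the least depth at which some KNet meets the goal. As $C\to\infty$:*

I. *For each of (a), (b) and (c), uniformly in $m\ge1$,*
$$L^*=\min\Big\{\frac{\log m}{2\beta},\ \sqrt{\frac{2\log C}{\beta}}\Big\}+O(\log\log C).$$

II. *For (a) and (b), uniformly in $m\ge C$,*
$$L^*=\sqrt{\frac{2\log C}{\beta}}+\frac{\log\log C}{4\beta}+O(1).$$

The first term of the minimum is attained by class-sum weights, of the kind used in [2], followed by layers that only magnify. The second is attained by writing the label into lengths. Up to $O(\log\log C)$ layers, no choice of weights improves on the better of these two strategies.

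**Datasets.** Are orthonormal inputs special? The upper bound on capacity holds for any bounded data with random labels, and the construction extends to any separated data. The proof is in App. E.

**Theorem 4.**

I. *Fix $C$, $L$ and the bandwidths. Take any $n$ points in the unit ball, and draw their labels independently and uniformly. The expectation of the supremum of the $\gamma$-accuracy over all KNets is at most $M_L/C+o(1)$ as $n\to\infty$, uniformly in the points and the dimension.*

II. *Take any $n$ points at pairwise distance at least $\delta\in(0,1]$, with any labeling into $C\ge2$ nonempty classes. Some KNet with all bandwidths equal to $\sigma$ and depth at most*
$$\frac{\log(1/\delta)}{\beta}+\sqrt{\frac{2\log C}{\beta}}+O(\log\log2n)$$
*has $K=\kappa YY^T+(1-\kappa)\mathbf 1\mathbf 1^T$ with $\kappa\ge\gamma$. In particular, $\mathcal H^*=1$.*

**Width.** Which layers must be wide? Take orthonormal inputs and balanced classes, and fix $C$, the depth and the bandwidths. If $q_{p+1}=o(n)$ for some $1\le p<L$, then $E_p\to0$. By Theorem 1, the capacity is then $e^{\pm O(p)}\mathrm{Cap}_p$, however wide the later layers are. After one layer of sublinear width, the network can only magnify the numbers it has already recorded.

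**Comparison with a ReLU Layer.** An entrywise activation has no such limit. Let the inputs be orthonormal and let $m$ be a power of two. An orthogonal weight can send the samples of class $a$ to the rows of a normalized Sylvester–Hadamard matrix on the $a$-th block of $m$ coordinates. After a ReLU, each sample has at least $m/2$ entries equal to $m^{-1/2}$ in its own block, and zeros elsewhere. The normalized block indicators form a readout with margin $1/2$, for every $C$. Thus one ReLU layer does what a KNet with $m\ge C$ needs order $\sqrt{\log C}$ layers to do.

**Scope.** Our results concern exact feature maps, while the implementation in [1] approximates them by random Fourier features. The impossibility results apply to every choice of weights, including those of ISM. We do not show that ISM attains the capacity. For classes that are already clustered, $E_p$ can be large and Theorem 1.I then gives no restriction. The convergence in Theorem 4.I is very slow, and we do not claim that Theorem 4.II is sharp jointly in $\delta$ and $C$.

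## References

[1] C. Wu, A. Masoomi, A. Gretton, J. Dy. Layer-wise learning of kernel dependence networks. arXiv preprint, November 2020.

[2] C. Wu, A. Masoomi, A. Gretton, J. Dy. Deep layer-wise networks have closed-form weights. AISTATS, 2022. arXiv:2006.08539.

[3] T. Liang, H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. arXiv:2004.04767.

[4] N. Agarwal, P. Awasthi, S. Kale. A deep conditioning treatment of neural networks. arXiv:2002.01523.

[5] G. Vardi, G. Yehudai, O. Shamir. On the optimal memorization power of ReLU neural networks. arXiv:2110.03187.

[6] X. Yang, Y. Yang. Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589.

[7] M. Mohammadigohari, P. Sang. Gaussian kernel ladders: cumulative depth, adaptive selection, and finite realization. arXiv:2612.42374.

[8] D. Panchenko. On the Dovbysh–Sudakov representation result. Electronic Communications in Probability, 2010.

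[9] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.

## Appendix A: Lemmas on a Single Layer

We have $|\psi_l(a)-\psi_l(a')|^2=G_l(|a-a'|^2)$, where
$$G_l(D)=2\big(1-e^{-D/2\sigma_l^2}\big),\qquad\frac{D}{\sigma_l^2+D/2}\le G_l(D)\le\frac D{\sigma_l^2}.\tag{1}$$
In particular, $\psi_l$ is $\sigma_l^{-1}$-Lipschitz. For unit vectors $w,w'$ and real $t,t'$,
$$|tw-t'w'|^2=(t-t')^2+tt'|w-w'|^2.\tag{2}$$

**Lemma 1.** *Let $a_i,z_i\in\mathbb R^{q_l}$ satisfy $\langle a_i,z_j\rangle=0$ for all $i,j$. Put*
$$\tau_i=e^{-|z_i|^2/2\sigma_l^2},\qquad\xi_i=\psi_l(a_i+z_i)-\tau_i\psi_l(a_i).$$
*Then $\xi_i\perp\psi_l(a_j)$ for all $i,j$, and $|\xi_i|^2=1-\tau_i^2$. If the $z_i$ are pairwise orthogonal, so are the $\xi_i$. In operator norm,*
$$\|\mathrm{Gram}(\xi)\|\le\sigma_l^{-2}\|\mathrm{Gram}(z)\|.$$

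*Proof.* Let $k_{ij}=\langle\psi_l(a_i),\psi_l(a_j)\rangle$ and $Z=\mathrm{Gram}(z)$. By orthogonality,
$$\langle\psi_l(a_i+z_i),\psi_l(a_j)\rangle=\tau_ik_{ij},\qquad\langle\psi_l(a_i+z_i),\psi_l(a_j+z_j)\rangle=k_{ij}\tau_i\tau_je^{Z_{ij}/\sigma_l^2}.$$
Hence $\xi_i\perp\psi_l(a_j)$, and
$$\langle\xi_i,\xi_j\rangle=k_{ij}\tau_i\tau_j\big(e^{Z_{ij}/\sigma_l^2}-1\big)=Z_{ij}B_{ij},\qquad B_{ij}=k_{ij}\tau_i\tau_j\sum_{s\ge1}\frac{Z_{ij}^{s-1}}{\sigma_l^{2s}s!}.$$
This gives every claim but the last.

By the Schur product theorem, $B\succeq0$. Also $B_{ii}\le\sigma_l^{-2}\tau_i^2e^{Z_{ii}/\sigma_l^2}=\sigma_l^{-2}$. Writing $\odot$ for the entrywise product, the same theorem gives $(\|Z\|I-Z)\odot B\succeq0$. Therefore $Z\odot B\preceq\sigma_l^{-2}\|Z\|I$. ∎

The next lemma is the standard dilation of a contraction.

**Lemma 2.** *Let $V$ be a finite-dimensional subspace with $\dim V^\perp\ge q$, and let $A:V\to\mathbb R^q$ be a linear contraction. Some $W$ with $q$ orthonormal columns satisfies $W^T|_V=A$.*

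*Proof.* Choose an isometry $J:\mathbb R^q\to V^\perp$ and set $W=A^T+J(I-AA^T)^{1/2}$. ∎

We call a layer *isometric* if its columns are an orthonormal basis for the span of its inputs. The last lemma measures how layers magnify a small distance.

**Lemma 3.** *Let $0<h_0\le(1-\sigma^2-\gamma)/2$, $\theta_l\in[1-h_0,1]$ and $\Delta_l\ge0$. Suppose $D_0=S_0\ge0$ and*
$$D_l\ge\Delta_l+\theta_lG_l(D_{l-1}),\qquad S_l=\Delta_l+\theta_l\sigma_l^{-2}S_{l-1}.$$
*If $S_L\ge2/h_0$, then $D_L\ge2\gamma$.*

*Proof.* Put $g=\gamma+h_0$, so that $\sigma^2+g\le\theta_l$. Let $\omega(S)=S/(1+S/2g)$. This function is increasing and 1-Lipschitz, with $\omega(0)=0$.

We show $D_l\ge\omega(S_l)$ by induction. The case $l=0$ is clear. If $D\ge\omega(S)$ with $S>0$, then (1) gives
$$\frac1{\theta_lG_l(D)}\le\frac{\sigma_l^2}{\theta_lS}+\frac{\sigma_l^2+g}{2g\theta_l}\le\frac{\sigma_l^2}{\theta_lS}+\frac1{2g}.$$
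So $\theta_lG_l(D)\ge\omega(\theta_l\sigma_l^{-2}S)$, and this also holds when $S=0$. The inequality $\Delta+\omega(S')\ge\omega(\Delta+S')$ completes the induction.

Finally, $1/\gamma-1/g=h_0/(g\gamma)\ge h_0$. Hence $1/\omega(2/h_0)=h_0/2+1/(2g)\le1/(2\gamma)$. ∎

## Appendix B: Proof of Theorem 2

**Part I.** Let
$$N_l=\Big\lceil\frac{2p}\varepsilon\prod_{k=l+1}^p\sigma_k^{-1}\Big\rceil .$$
The number inside the ceiling is at least 2, so $N_1\cdots N_p\le N$.

We construct $t_l^i\in\{1/N_l,2/N_l,\dots,1\}$ and vectors $\xi_i^l$ with $\|\mathrm{Gram}(\xi^l)\|\le n\lambda_l$, where $\lambda_l=\lambda\prod_{k\le l}\sigma_k^{-2}$. Start from $\xi_i^0=x_i-u_0$, for which the bound holds with $\lambda_0=\lambda$.

Given the construction at layer $l-1$, put
$$a_i=W_l^Tu_{l-1}(t_1^i,\dots,t_{l-1}^i).$$
These vectors take at most $N$ values. Let $P_l$ be the orthogonal projection onto their span, and put $z_i=(I-P_l)W_l^T\xi_i^{l-1}$. Apply Lemma 1 to $(a_i,z_i)$. Let $\xi_i^l$ be the resulting vectors, and let $t_l^i$ be $\tau_i$ rounded up to the grid. A contraction does not increase the norm of a Gram matrix, so $\|\mathrm{Gram}(\xi^l)\|\le n\lambda_l$.

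Let $\mathrm{err}_i^l=|r_i^l-u_l(t_1^i,\dots,t_l^i)-\xi_i^l|$, so that $\mathrm{err}_i^0=0$. We have $\psi_l(a_i+z_i)=\tau_i\psi_l(a_i)+\xi_i^l$ and $u_l(t_1^i,\dots,t_l^i)=t_l^i\psi_l(a_i)$. Since $\psi_l$ is $\sigma_l^{-1}$-Lipschitz,
$$\mathrm{err}_i^l\le\sigma_l^{-1}\big(\mathrm{err}_i^{l-1}+|P_lW_l^T\xi_i^{l-1}|\big)+\frac1{N_l}.$$
Unrolling this recursion gives $\mathrm{err}_i^p\le\varepsilon/2+\eta_i$, where
$$\eta_i=\sum_{l=1}^p|P_lW_l^T\xi_i^{l-1}|\prod_{k=l}^p\sigma_k^{-1}.$$

The rank of $P_l$ is at most $N$, so $\frac1n\sum_i|P_lW_l^T\xi_i^{l-1}|^2\le N\lambda_{l-1}$. Each of the $p$ summands of $\eta_i$ therefore has mean square at most $N\lambda_p$. Minkowski's inequality gives $\frac1n\sum_i\eta_i^2\le p^2N\lambda_p$.

Take $\xi_i=\xi_i^p$. The supremum in the statement equals $\|\mathrm{Gram}(\xi)\|/n$, which is at most $\lambda_p$. ∎

**Part II.** If $t\le t'$ in every coordinate, then (1) and (2) give
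$$|u_p(t)-u_p(t')|^2\le\sum_{l=1}^p(t_l'-t_l)^2\prod_{k=l+1}^p\Big(\frac{t'_k}{\sigma_k}\Big)^2.\tag{3}$$

Given $t$, we choose $t'$ from the last coordinate to the first. Start with $A_p=2\sqrt p/\varepsilon$. Given $A_l$, let $t'_l=j/\lceil A_l\rceil$, where $j\ge1$ is the least integer for which $t_l'\ge t_l$. Then set
$$A_{l-1}=A_lt'_l/\sigma_l\le j/\sigma_l .$$
We have $t'_l-t_l\le1/A_l$ and $A_l=A_p\prod_{k>l}(t'_k/\sigma_k)$. So each term of (3) is at most $A_p^{-2}$, and $|u_p(t)-u_p(t')|\le\varepsilon/2$.

It remains to count the possible $t'$. Let $F_l(A)$ be the number of possible $(t'_1,\dots,t'_l)$ when $A_l=A$. Put $b=2/(1-\sigma)$. We claim that
$$F_l(A)\le\frac{(A+b)^l}{l!}\prod_{k=2}^l\sigma_k^{-(k-1)}.$$
This holds for $F_1(A)=\lceil A\rceil$. For $l\ge2$, induction and $A_{l-1}\le j/\sigma_l$ give
$$F_l(A)\le\prod_{k=2}^l\sigma_k^{-(k-1)}\sum_{j=1}^{\lceil A\rceil}\frac{(j+\sigma b)^{l-1}}{(l-1)!}\le\frac{(A+2+\sigma b)^l}{l!}\prod_{k=2}^l\sigma_k^{-(k-1)}.$$
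The last step compares the sum with an integral. Since $2+\sigma b=b$, the claim follows.

Finally, use $A_p+b\le4\sqrt p/((1-\sigma)\varepsilon)$, $p!\ge(p/e)^p$ and $4e<11$. ∎

## Appendix C: Proof of Theorem 1

**Part I.** Let $\Lambda=\prod_{l=p+1}^L\sigma_l^{-1}$, and apply Theorem 2 with $\varepsilon=\gamma/(4\Lambda)$. Note that $\mathrm{Cap}_p=p^{-p/2}\Lambda^p\Pi$, so the covering number in Theorem 2.II is at most $M_p$. There are therefore vectors $\nu_i$, taking at most $M_p$ values, with
$$|r_i^p-\nu_i-\xi_i|\le\varepsilon+\eta_i.\tag{4}$$
Since $p^2\le3^p$, we have $p^2N\le(36/\gamma)^pp^{3p/2}\mathrm{Cap}_p\le p^{3p/2}M_p$. Consequently,
$$2(p^2N+q_{p+1})\lambda_p/\varepsilon^2\le E_p.\tag{5}$$

Fix a readout. If $p<L$, let $Q$ project onto the column span of $W_{p+1}$. If $p=L$, let $Q$ project onto the span of the $v_a$. In both cases $Q$ has rank at most $q_{p+1}$. Each score is a function $\tilde f_a$ of the output of layer $p$, and
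$$|\tilde f_a(r)-\tilde f_a(r')|\le\Lambda|Q(r-r')| .$$

Call a sample *typical* if $\eta_i+|Q\xi_i|<\varepsilon$. We have $\frac1n\sum_i|Q\xi_i|^2\le q_{p+1}\lambda_p$. By Markov's inequality and (5), the fraction of samples that are not typical is at most $E_p$.

For a typical sample, (4) gives $|Q(r_i^p-\nu_i)|<2\varepsilon$. Each score thus changes by less than $\gamma/2$ when $r_i^p$ is replaced by $\nu_i$. If the sample is classified with margin $\gamma$, then $y_i$ is the unique maximizer of $a\mapsto\tilde f_a(\nu_i)$. All such samples lie in at most $M_p$ classes, so they form a fraction at most $\alpha M_p$ of the data. ∎

**Part II.** Put
$$h_0=\min\Big\{1-\sigma,\ \frac{1-\sigma^2-\gamma}2,\ \frac\mu2\Big\},\qquad h=\frac{h_0}p,\qquad\mathcal I=\big[\sqrt{1-h},\ \sqrt{1-\sigma h}\big].$$
The interval $\mathcal I$ has length at least $(1-\sigma)h/2$.

*Choosing the codes.* Give $\mathcal I^p$ the metric
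$$\rho(t,t')^2=\sum_{l=1}^p(t_l-t'_l)^2\prod_{k=l+1}^L\sigma_k^{-2}.$$
Take a maximal subset with pairwise distances at least $2/\sqrt{h_0}$. Balls of that radius about its points cover $\mathcal I^p$. The Euclidean unit ball in $\mathbb R^p$ has volume at most $(2\pi e/p)^{p/2}$. Comparing volumes, the subset has at least
$$\Big(\frac{(1-\sigma)h_0}{2p}\cdot\frac{\sqrt{h_0}}2\cdot\sqrt{\frac p{2\pi e}}\Big)^p\prod_{k=2}^L\sigma_k^{-\min(k-1,p)}\ \ge\ c_0^p\,\mathrm{Cap}_p$$
points, where $c_0=(1-\sigma)h_0^{3/2}/17$. Assign a different point $t^a$ to each class $a$.

*Writing the codes.* For $1\le l\le p$, we arrange that
$$r_i^l=w^l_{y_i}+\xi_i^l,\qquad|\xi_i^l|^2=1-(t_l^{y_i})^2,\qquad w_a^l=t_l^a\,\psi_l(W_l^Tw_a^{l-1}),\qquad w_a^0=0.\tag{6}$$
Here the $\xi_i^l$ are orthogonal to one another and to every $w_a^l$.

By Lemma 1, it suffices that the vectors $z_i=W_l^T\xi_i^{l-1}$, with $\xi_i^0=x_i$, have three properties. They must be pairwise orthogonal, be orthogonal to every $W_l^Tw_a^{l-1}$, and have squared lengths
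$$|z_i|^2=\sigma_l^2\log\frac1{(t_l^{y_i})^2}.$$
These prescribed values are at most $\sigma_l^2h/(1-h)$.

For $l=1$, they are at most $\mu\sigma_1^2$. Since $XX^T\succeq\mu\sigma_1^2I$, the linear map sending the $x_i$ to orthogonal vectors of these lengths in $\mathbb R^n$ is a contraction. Lemma 2 realizes it, because $d\ge2n$.

For $2\le l\le p$, we use $1-h\ge\sigma$ to get
$$\frac{\sigma_l^2h}{1-h}\le\sigma h\le|\xi_i^{l-1}|^2 .$$
So we may act as the identity on the span of the $w_a^{l-1}$ and shorten each $\xi_i^{l-1}$ to the prescribed length. This is a contraction on a space of dimension at most $2n$, and Lemma 2 realizes it.

*Reading the codes.* Let the columns of $W_{p+1}$ be an orthonormal basis for the span of the $w_a^p$. This removes every $\xi_i^p$, so from then on each class occupies a single point $w_a^l$. Make all later layers isometric. These layers have width at most $C$.

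Fix $a\ne a'$ and let $D_l=|w_a^l-w_{a'}^l|^2$. Every $W_l^T$ preserves the distances between class points. By (2) and (6), Lemma 3 applies with $D_0=0$ and
$$(\Delta_l,\theta_l)=\begin{cases}\big((t_l^a-t_l^{a'})^2,\ 1-h\big),&l\le p,\\(0,\ 1),&l>p.\end{cases}$$
Since $(1-h)^p\ge1-h_0\ge1/2$, we get $S_L\ge\rho(t^a,t^{a'})^2/2\ge2/h_0$. Hence $D_L\ge2\gamma$. The outputs are unit vectors, so $K_{ij}\le1-\gamma$ on $\mathcal S^c$. ∎

## Appendix D: Proof of Theorem 3

We first relate the capacity to the stopping rule.

**Lemma 4.** *Suppose there are $C\ge2$ classes of equal size $m$. If $E_L\le1$ and $\operatorname{Tr}(\Gamma K)\ge\gamma\operatorname{Tr}(\Gamma YY^T)$, then*
$$\mathcal H^*\le2\sqrt{M_L/(C-1)} .$$

*Proof.* Let $\bar r_a$ be the class means of the outputs, $\bar r$ their overall mean, and $\Sigma$ their covariance. Put $T=\frac1C\sum_a|\bar r_a-\bar r|^2$. Direct calculation gives
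$$\operatorname{Tr}(\Gamma K)=m^2CT,\qquad\operatorname{Tr}(\Gamma YY^T)=\|\Gamma\|_F^2=m^2(C-1),\qquad\|HKH\|_F=n\|\Sigma\|_F .$$
Therefore $T\ge\gamma/2$ and $\mathcal H^*=T/(\sqrt{C-1}\,\|\Sigma\|_F)$.

Use (4) with $p=L$ and $\varepsilon=\gamma/4$. Let $P$ project onto the span of the $\nu_i$. The between-class covariance is at most $\Sigma$, so
$$\frac1C\sum_a|P(\bar r_a-\bar r)|^2\le\operatorname{Tr}(P\Sigma)\le\sqrt{M_L}\,\|\Sigma\|_F .$$
Each class mean of the $\xi_i$ has squared norm at most $n\lambda_L/m=C\lambda_L$. A variance is at most the second moment, so (4) and (5) give
$$\Big(\frac1C\sum_a|(I-P)(\bar r_a-\bar r)|^2\Big)^{1/2}\le\varepsilon+L\sqrt{N\lambda_L}+\sqrt{C\lambda_L}\le\varepsilon+\varepsilon\sqrt{E_L}\le\frac\gamma2 .$$
Since $\gamma^2/4\le T/2$, we conclude that $T\le2\sqrt{M_L}\,\|\Sigma\|_F$. ∎

The next lemma uses the branching-process representation of compositional kernels from [3].

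**Lemma 5.** *Let all bandwidths equal $\sigma$, and put $\mu_0=(1-\sigma^2)/8$.*

I. *If $n$ points have pairwise distances at least $\delta\in(0,1]$, then $\log(1/\delta)/\beta+O(\log\log2n)$ isometric layers make their Gram matrix at least $\mu_0I$.*

II. *If a network $\gamma$-collapses $C\ge2$ classes, then $O(\log\log2C)$ further layers give $K=\kappa YY^T+(1-\kappa)\mathbf 1\mathbf 1^T$ with $\kappa\ge\gamma$.*

*Proof.* For Part I, let $K^{(j)}$ be the Gram matrix after $j$ layers. Each layer after the first applies $s\mapsto e^{(s-1)/\sigma^2}$ to every entry. This is the generating function of the Poisson law with mean $\sigma^{-2}$. Hence
$$K^{(j+1)}=\mathbb E\big[(K^{(1)})^{\odot Z_j}\big],$$
where $Z_j$ is the size of generation $j$ in the corresponding Galton–Watson process.

The standard moment formulas give $\mathbb EZ_j=\sigma^{-2j}$ and $\mathbb EZ_j^2\le\sigma^{-4j}/(1-\sigma^2)$. By the Paley–Zygmund inequality,
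$$\Pr\big(Z_j\ge\sigma^{-2j}/2\big)\ge(1-\sigma^2)/4 .$$
Every entrywise power of $K^{(1)}$ is positive semidefinite. If $k\ge2\log(2n)/\delta^2$, the $k$-th power has unit diagonal and off-diagonal entries at most $1/(2n)$, so it is at least $I/2$. It therefore suffices that $\sigma^{-2j}\ge4\log(2n)/\delta^2$.

For Part II, the $C$ class points are at distance at least $\sqrt\gamma$ from one another. Apply Part I to them. The linear map sending them to $\sqrt{\mu_0}\,e_1,\dots,\sqrt{\mu_0}\,e_C$ is then a contraction, which Lemma 2 realizes as the next weight. Subsequent isometric layers keep all class distances equal. By Lemma 3 with $D_0=2\mu_0$, the squared distances reach $2\gamma$ after $O(1)$ layers. ∎

A kernel of the form in Lemma 5.II has $HKH=\kappa\Gamma$. It therefore meets all three goals.

*Proof of Theorem 3.* Let $x=\sqrt{2\log C/\beta}$, so that $\log x=\frac12\log\log C+O(1)$. For a constant $c$, define
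$$\Phi_c(L)=\frac\beta2L^2-\frac12L\log L+cL .$$
There are constants $c,c'$ such that
$$\log M_L=\Phi_c(L),\qquad\log\big(c_0^{L-1}\mathrm{Cap}_{L-1}\big)\ge\Phi_{c'}(L).$$
Put $L_s=x+\frac{\log x}{2\beta}+s$. For bounded $s$, expansion gives
$$\Phi_c(L_s)=\log C+(\beta s+c)x+O(\log^2x),\tag{7}$$
and likewise for $c'$.

*Upper bounds.* Choose an integer $L=L_s$ with $s$ bounded and $\beta s+c'\ge1$. By (7) and Theorem 1.II with $\mu=1$ and $p=L-1$, a network of this depth $\gamma$-collapses the data once $C$ is large. Lemma 5.II then achieves (c) with $O(\log\log C)$ more layers.

Alternatively, give $W_1$ the orthonormal columns $m^{-1/2}\sum_{y_i=a}x_i$, and make the later layers isometric. Then $W_1^Tx_i=m^{-1/2}e_{y_i}$, and all class distances remain equal. Lemma 3 with $D_0=2/m$ shows that all three goals hold at depth $\log m/(2\beta)+O(1)$.

*Lower bounds.* Here $\alpha=1/C$, $\lambda=1/(Cm)$ and
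$$E_L=\frac{32\sigma^{-2L}}{\gamma^2m}\Big(1+\frac{L^{3L/2}M_L}C\Big).\tag{8}$$
Suppose $M_L\le C/100$ and $E_L\le1/50$. Then Theorem 1.I rules out (a) and (b), and Lemma 4 rules out (c). We verify these two inequalities in each regime.

For Part I, let $b$ be a large constant and suppose
$$1\le L\le\min\Big\{\frac{\log m}{2\beta}-b,\ x-b\log\log C\Big\}.$$
The first restriction makes the prefactor in (8) at most $1/100$. The second gives
$$\log\big(L^{3L/2}M_L\big)\le\frac\beta2xL+O(x\log x)\le\log C-\frac{\beta b}2x\log\log C+O(x\log x).$$
For large $b$ and $C$, this is at most $\log(C/100)$. Both inequalities follow.

For Part II, fix $s$ with $\beta s+c\le-1$. The function $\Phi_c$ is eventually increasing. So for large $C$, (7) gives $M_L\le C/100$ for every $1\le L\le L_s$. For these depths, $\sigma^{-2L}L^{3L/2}\le C^{o(1)}$. Since $m\ge C$, (8) gives $E_L\le C^{-1+o(1)}$. ∎

## Appendix E: Proof of Theorem 4

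**Part I.** Fix an integer $k\ge2$. Divide $[-1,1]$ into $2k$ intervals of length $1/k$, and color each pair $\{i,j\}$ by the interval containing $\langle x_i,x_j\rangle$. By Ramsey's theorem, there is a number $R(k)$ such that every $R(k)$ points contain a monochromatic group of size $k$. Remove such groups until fewer than $R(k)$ points remain. This partition does not depend on the labels.

The Gram matrix of a group is a sum of three matrices:

- a multiple of $\mathbf 1\mathbf 1^T$;
- a diagonal matrix of norm at most 2;
- a matrix with entries at most $1/k$ in absolute value, and hence norm at most 1.

Centering removes the first matrix, so the group has $\lambda\le3/k$.

Let $\hat p_a$ be the class frequencies in a group. Then
$$\mathbb E\max_a\hat p_a\le\frac1C+\Big(\sum_a\operatorname{Var}\hat p_a\Big)^{1/2}\le\frac1C+\frac1{\sqrt k}.$$
Apply Theorem 1.I with $p=L$ to each group. That bound holds for all weights and readouts at once. The expected supremum of the $\gamma$-accuracy is therefore at most
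$$M_L\Big(\frac1C+\frac1{\sqrt k}\Big)+\frac{96}{\gamma^2k}\big(C+L^{3L/2}M_L\big)\prod_{l=1}^L\sigma_l^{-2}+\frac{R(k)}n .$$
Let $n\to\infty$, and then $k\to\infty$. ∎

**Part II.** Apply Lemma 5.I. The resulting representations lie in an infinite-dimensional space and have Gram matrix at least $\mu_0I$. Treat them as the inputs of Theorem 1.II with $\mu=\mu_0$. By (7), a further $\sqrt{2\log C/\beta}+O(\log\log2C)$ layers $\gamma$-collapse the classes. Finish with Lemma 5.II, and use $C\le n$. ∎
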